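# Minimal Scalar Sensing for Attitude and Gyro Bias on SO(3) at Every Level of Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observers that estimate attitude and gyroscope bias from scalar measurements come with excitation conditions that involve the unknown attitude. We ask how many scalars make a condition on the angular velocity alone sufficient. For noise-free measurements along constant directions, a constant bias and a continuous angular velocity, we find the exact minimum for each rank of excitation and each number of inertial directions. The main case is a body that merely moves. Four generic scalars, taken from four inertial directions, give a positive definite observability Gramian along every non-constant motion. They also determine attitude and bias globally whenever the gyro reading is not constant. In contrast, every three-scalar sensor has an unobservable periodic motion. With only three inertial directions the minimum rises to five, and with two it rises to six. Under weak or strong persistence of excitation, the minimum is four with two inertial directions and three with more, but three suffice only for non-generic sensors. All lower bounds hold when the bias is known, so estimating the bias never raises the minimum.

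## I. Introduction

Attitude filters usually correct the integrated gyro signal with complete vector measurements. Two non-collinear inertial directions, that is, six scalar channels, determine attitude and gyro bias whatever the motion [1]. When channels fail, or when a sensor returns only one projection, motion must supply the missing information.

Scalar measurements were introduced as a framework for observer design in [2], with a Kalman filter in $\mathbb R^9$. Melis et al. [3] placed the design on $\mathbf{SO}(3)$, using the Riccati observers of [4], and added bias compensation. They showed that two scalars give local observability along suitable motions, and that three do so at suitable constant attitudes. Without bias, [5] proves almost-global convergence of a constant-gain filter for three inertial vectors measured along one body axis $a$, provided $Ra$ is persistently exciting. For full vectors and no bias, exact distinguishability conditions are given in [6].

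The conditions in [3] concern the attitude trajectory, which the designer does not know. However, [3] also grades the excitation of a vector signal, such as the angular velocity, as strong, weak, or of rank one. This suggests a design question that, to our knowledge, has not been asked: *for each grade, how many scalars guarantee observability along every motion of that grade?*

We answer it with three contributions:

1. an exact table of minimal numbers, the same for linearized and global observability, and for known and unknown bias;
2. a criterion on the number of axes per inertial direction that decides whether any motion at all is enough for a generic sensor;
3. explicit minimal sensors with three and four scalars, including the exact unobservable motions of the four-channel configuration tested in [3].

Several ideas come from elsewhere. The matrices that govern the problem are the essential matrices of two-view geometry. Agarwal et al. [7] proved that four point correspondences always admit one, and found by computer five that do not. Once the link is made, the count of five for an arbitrary static attitude follows from their work. In that case, only the dependence on the number of inertial directions is new here. The curve of essential matrices defined by four correspondences was studied in [8]; we need a differential property of it. Passing to the sum and difference of two quaternions is the standard device of real phase retrieval [9]. Finally, generic systems with more outputs than inputs are observable for all inputs [10]. This suggests the number four, but does not apply to our fixed dynamics and restricted outputs. Indeed, four scalars always fail for some constant input.

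Section II gives the model and the observability requirements. Section III states the results and reduces them to properties of one algebraic set. Section IV treats accelerometer–magnetometer configurations, and Section V concludes. The longer proofs are in the Appendix.

## II. Preliminary Material

### A. Notation

- $e_1,e_2,e_3$ is the standard basis, $\mathbf 1=(1,1,1)$, and $v^\times w=v\times w$.
- Vectors are identified with pure quaternions. A nonzero quaternion $\xi$ defines the rotation $a\mapsto\xi a\xi^{-1}$.
- The *rank* of a signal on an interval is the dimension of the span of its values. Its *affine rank* is the dimension of their affine hull.
- $U_{t,\delta}(\Omega)=\frac1\delta\int_t^{t+\delta}\Omega\Omega^\top ds$ has eigenvalues $\lambda_1\le\lambda_2\le\lambda_3$. Strong and weak persistence of excitation mean that $\lambda_1$, respectively $\lambda_2$, is bounded below by a positive constant, uniformly in $t$, for some $\delta$ [3].
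- *Generic* means outside a proper algebraic subset of the parameter space. We use the dimension theory of semialgebraic sets [11].

### B. System Equations and Measurements

As in [3], the attitude $R\in\mathbf{SO}(3)$ and the bias $d\in\mathbb R^3$ satisfy

$$\dot R=R\Omega^\times,\quad \Omega=\Omega_y-d,\quad \dot d=0,\qquad y=h(R):=\big(\Lambda_i^\top R^\top b_i\big)_{i=1}^p. \tag{1}$$

The gyro reading $\Omega_y$ is continuous. The inertial directions $b_i$ are constant and pairwise non-collinear. Each $\Lambda_i\in\mathbb R^{3\times n_i}$ is constant and has independent columns. We call $(b_i,\Lambda_i)_{i=1}^p$ a *layout* of *type* $(n_1,\dots,n_p)$, where $n_1\ge\dots\ge n_p\geq1$. It has $m=\sum n_i$ scalars.

The map $h$ extends linearly to all $3\times3$ matrices. Define the *blind set*

$$\Sigma:=\{(M,v)\in\mathbf{SO}(3)\times\mathbb S^2:\ h(v^\times M)=0\}.$$

Throughout, $u:=M^\top v$. The matrix $E=v^\times M$ satisfies $EE^\top=I_3-vv^\top$ and $E^\top E=I_3-uu^\top$. Every matrix with singular values $(1,1,0)$ has this form for exactly two pairs $(M,v)$. Nonzero multiples of such matrices are called *essential*. Rodrigues' formula gives

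$$e^{\phi v^\times}M-e^{-\phi v^\times}M=2\sin\phi\;v^\times M. \tag{2}$$

### C. Observability Requirements

The linearized error system of [3] is

$$A^\star=\begin{bmatrix}0&R\\0&0\end{bmatrix},\qquad C^\star=\big[\,\Lambda_i^\top R^\top b_i^\times\ \ \ 0\,\big]_{i=1}^p .$$

Its observability Gramian on a compact interval $I$ is singular exactly when there is a nonzero pair $(z(\cdot),c)$, with $c$ constant, such that

$$\dot z=Rc,\qquad h(z^\times R)=0\quad\text{on } I. \tag{3}$$

**Definition 1.** Let $r\in\{0,1,2,3\}$. A layout is *$r$-sufficient* if the following hold on every compact interval $I$ of positive length.

- **(L)** The Gramian is positive definite along every trajectory for which $\Omega$ has rank at least $r$.
- **(G)** If $\Omega_y$ has affine rank at least $r$, different initial states $(R,d)$ give different outputs on $I$.

The affine rank of $\Omega_y$ is the smallest rank of $\Omega$ compatible with the gyro reading, so the hypothesis of (G) can be read from the data. The values $r=3$ and $r=2$ correspond to strong and weak excitation. The value $r=1$ asks only for motion, and $r=0$ asks for nothing.

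## III. Minimal Layouts

**Theorem 1.** The least number of scalars in an $r$-sufficient layout with at most $p$ inertial directions is as follows.

| Excitation | $p=2$ | $p=3$ | $p\ge4$ |
|---|:-:|:-:|:-:|
| $r=0$ (no condition) | 6 | 6 | 5 |
| $r=1$ (any motion) | 6 | 5 | 4 |
| $r=2$ (weak) or $r=3$ (strong) | 4 | 3 | 3 |

For every layout with at most $p$ directions and fewer scalars, there is a smooth periodic angular velocity of affine rank at least $r$ for which both (L) and (G) fail on $[0,\infty)$, even when the bias is known. A generic three-scalar layout fails in this way for an angular velocity of affine rank 3.

The middle row is a special case of the following classification.

**Theorem 2.** Fix a type $(n_1,\dots,n_p)$.

1. If $m-n_1\le2$, no layout of this type is 1-sufficient.
2. If $m-n_1\ge3$, a generic layout of this type is 1-sufficient. Moreover, two different trajectories of such a layout can share the same $\Omega_y$ and $y$ only if their angular velocities are constant and opposite.

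The conclusions of part 2 hold for the explicit four-scalar layout

$$h(R)=\big(R_{11},\ R_{22},\ R_{31}+2R_{32},\ R_{13}+R_{23}+R_{33}\big). \tag{4}$$

We first obtain the lower bounds without bias, and then attain them with bias.

### A. Unbiased Case

Call a smooth motion $M(t)$ *blind* if $(M(t),v)\in\Sigma$ for a fixed $v$. Then $(z,c)=(v,0)$ solves (3) along $M$. By (2), the motions $e^{\pm\phi v^\times}M(t)$ have the same outputs. They also have the same angular velocity as $M$, and they differ for $0<\phi<\pi$. A blind motion therefore defeats both (L) and (G) with known bias.

**Lemma 1.**

1. If $m-n_1\le1$, there is a periodic blind motion whose angular velocity has affine rank 3.
2. If $m-n_1\le2$, there is one whose angular velocity has affine rank at least 1. For a generic layout of type $(1,1,1)$, the affine rank can be taken to be 3.
3. If $m\le4$, or the type is $(2,2,1)$, there is a constant blind motion.

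The proof is in Appendix A. Parts 1 and 2 use the fact that the channels of $b_1$ cannot see a rotation about $b_1$.

### B. Biased Case

An *ambiguity* on $I$ is one of the following, labelled by $\epsilon\in\{0,1\}$.

- $\epsilon=0$: a trajectory together with a nonzero solution $(z,c)$ of (3). We put $\omega=\Omega$.
- $\epsilon=1$: two different trajectories $(R,d)$ and $(R',d')$ with the same $\Omega_y$ and $y$. We put $\omega=\Omega_y-\frac12(d+d')$ and $c=\frac14(d-d')$.

A layout is $r$-sufficient whenever $\omega$ has rank less than $r$ for every ambiguity. The next lemma treats both kinds together.

**Lemma 2.** Outside a finite set of exceptional times, which is empty if $c=0$, an ambiguity defines $C^1$ functions $M\in\mathbf{SO}(3)$ and $z\ne0$ such that, with $v=z/|z|$,

$$(M,v)\in\Sigma,\qquad \dot z=(1+\epsilon|z|^2)Mc,\qquad \dot M=M\big(\omega+2\epsilon\,(M^\top z)\times c\big)^\times. \tag{5}$$

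If $\epsilon=0$, then $M=R$.

The proof is in Appendix B. For $\epsilon=1$, $M$ is a midpoint of the two attitudes and $z$ is the modified Rodrigues vector of their difference [12]. Along the midpoint, a finite error thus obeys the linearized equation up to a change of time.

From (5),

$$M^\top\dot v=\frac{1+\epsilon|z|^2}{|z|}\,\big(c-(u\cdot c)u\big). \tag{6}$$

If $(M,v)$ is constant on an interval, then (6) gives $u\times c=0$, and (5) gives $\omega=0$ there.

**Definition 2.** Along a regular arc $s\mapsto(M,v)$ in $\Sigma$, put $n:=M^\top(v\times v')$. The set $\Sigma$ is *twisted* if, after finitely many points are removed, it is a possibly empty one-dimensional submanifold, on no arc of which $c^\top n\equiv0$ for a constant $c\neq0$.

**Lemma 3.** If $\Sigma$ is twisted, every ambiguity has $\omega\equiv0$.

*Proof.* Consider an interval without exceptional times. If $(M,v)$ is not constant there, it traces a regular arc of $\Sigma$ that avoids the removed points. By (6), $n$ is a multiple of $u\times c$ on this arc. Hence $c^\top n\equiv0$ if $c\ne0$, and $n\equiv0$ if $c=0$. Both are excluded. So $(M,v)$ is constant and $\omega=0$ on the interval. Continuity extends this to $I$. ∎

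**Proposition 1.** The blind set is twisted for layout (4), for a generic layout of type $(1,1,1,1)$, and for a generic layout of type $(2,2,1)$.

The proof, in Appendix C, uses the two branches of a nodal quartic to rule out every constant $c$.

**Proposition 2.** The following layouts are 2-sufficient.

1. The three-scalar layout $b_i=\Lambda_i\in\{e_1,\ e_2,\ e_1+e_2\}$.
2. Every layout of type $(2,2)$ whose unsensed unit axes $\ell_i\in\ker\Lambda_i^\top$ are non-collinear, unless both $b_1\perp b_2$ and $\ell_1\perp\ell_2$.

In the second case, the Gramian along a non-constant motion is singular if and only if, for some $i$, $R(t)\ell_i$ is collinear with $b_1\times b_2$ for all $t\in I$.

The proof is in Appendix D.

**Proposition 3.** The blind set is empty for every layout of type $(3,3)$. It is also empty for the layout of type $(2,1,1,1)$ with $b_1=e_3$, $\Lambda_1=[e_1\ e_2]$ and remaining pairs $(b_i,\Lambda_i)$ equal to

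$$\big((1,0,0),(2,0,1)\big),\qquad \big((3,-1,0),(1,1,1)\big),\qquad \big((3,1,0),(1,-1,1)\big).$$

The proof is in Appendix E. By Lemma 2, these layouts have no ambiguity and are 0-sufficient.

*Proof of Theorem 2.* Part 1 follows from Lemma 1. If $m-n_1\ge3$, the layout contains a sub-layout of type $(1,1,1,1)$ when $p\ge4$, of type $(2,2,1)$ when $p=3$, and of type $(3,3)$ when $p=2$. An ambiguity of the layout is also one of the sub-layout. Propositions 1 and 3 and Lemma 3 give $\omega\equiv0$, and the same holds for (4). For $\epsilon=1$, the two angular velocities are then $\mp\frac12(d-d')$. ∎

*Proof of Theorem 1.* The upper bounds follow from Theorem 2 and Propositions 2 and 3. The lower bounds follow from Lemma 1:

- Fewer scalars than in the last row force $m-n_1\le1$.
- Fewer scalars than in the middle row force $m-n_1\le2$.
- Fewer scalars than in the first row force $m-n_1\le2$, or $m\le4$, or type $(2,2,1)$.

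Finally, a three-scalar layout either has type $(1,1,1)$ or satisfies $m-n_1\le1$. ∎

**Remark 1.** The exception in Theorem 2 is unavoidable with four scalars. Take $(M,v)\in\Sigma$, which exists by Lemma 1. The steady spins $e^{\pm\kappa tv^\times}M$ have equal outputs by (2). With biases $\mp\kappa u$, both give $\Omega_y\equiv0$.

**Corollary 1.** Let the layout be $r$-sufficient, and let $\Omega$ be bounded and uniformly continuous on $[0,\infty)$. Fix $\delta,\beta>0$. For $r=0$, omit the eigenvalue conditions below.

1. If $\lambda_{4-r}(U_{t,\delta}(\Omega))\ge\beta$ for all $t$, then $(A^\star,C^\star)$ is uniformly observable. Hence the attitude and bias observer of [3] is locally exponentially stable.
2. Suppose the same bound holds for $\Omega_y$ minus its mean over $[t,t+\delta]$. Then for each $\bar d$ there is $L$ such that any two trajectories driven by $\Omega_y$, with $|d|,|d'|\le\bar d$, satisfy
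$$\|R(t)-R'(t)\|+|d-d'|\le L\,\|y-y'\|_{L^2(t,t+\delta)}\quad\text{for all }t\geq 0.$$

The proof is in Appendix F. With layout (4), for example, part 1 needs only $\frac1\delta\int_t^{t+\delta}|\Omega|^2ds\ge3\beta$. A small oscillation about one fixed axis is enough.

## IV. Accelerometer–Magnetometer Configurations

The experiments of [3] use two inertial directions and four choices of channels. Our results give their worst-case guarantees.

- **Six channels** are 0-sufficient.
- **Four channels**, with unsensed axes $\ell_1=e_1$ and $\ell_2=e_3$, are 2-sufficient wherever the magnetic field is neither horizontal nor vertical. There, the only non-constant motions with a singular Gramian are rotations about the magnetic east–west axis with an unsensed body axis along it.
- **Three or two channels** are not even 3-sufficient.

The last statement is consistent with [3, Corollary 2], which assumes an attitude-dependent Gramian condition in addition to strong excitation of $\Omega$. Lemma 1 shows that this additional assumption cannot be dropped.

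## V. Conclusion

We determined how many constant scalar measurements are needed when only the rank of the angular velocity is known. Four generic scalars from four inertial directions suffice as soon as the gyro reading varies, and three never give this guarantee. An unknown constant bias changes none of the minimal numbers.

The uniqueness results are global, but the convergence obtained for the Riccati observer remains local, and the constants in Corollary 1 are not explicit. It remains open which minimal layouts are best conditioned under noise.

## VI. Appendix

### A. Proof of Lemma 1

Normalize all directions and take $v=b_1$. The channels of $b_1$ vanish on $v^\times M$. Each other channel gives one equation $\nu^\top Ma=0$, where $\nu\perp b_1$ and $a$ are unit vectors. If there are fewer equations than allowed, add arbitrary ones of this form.

*Part 1.* There is one equation. Choose $M_0$ with $\nu^\top M_0a=0$, and set

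$$M(t)=e^{t\nu^\times}M_0\,e^{\sin t\;a^\times}.$$

This motion is blind, and its angular velocity is $e^{-\sin t\,a^\times}M_0^\top\nu+\cos t\;a$. The values at $t=0$ and $t=\pi$ differ by $2a$. The projection onto $a^\perp$ traces a circular arc. Hence the affine rank is 3.

*Part 2.* There are two equations $\nu_j^\top Ma_j=0$, $j=1,2$. We claim that they have infinitely many solutions. If $a_1,a_2$ are collinear, any $M$ with $Ma_1=b_1$ is a solution. Otherwise put $\kappa=a_1\cdot a_2$, and take any unit $x_1\perp\nu_1$ with $x_1\cdot b_1>|\kappa|$. As $x_2$ moves from $b_1$ to $-b_1$ on the unit circle of $\nu_2^\perp$, the product $x_1\cdot x_2$ takes the value $\kappa$. Some rotation then sends $(a_1,a_2)$ to $(x_1,x_2)$. This proves the claim.

The solution set is algebraic and infinite, so it contains a regular analytic arc $M(s)$. For small $s_0>0$, the motion $M(s_0\sin t)$ is blind and periodic. Its angular velocity vanishes at some times but not at all times. Its affine rank therefore equals its rank and is at least 1.

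For a unit quaternion $q$ representing $M$, the equations read $q^\top A_jq=0$, where $A_j$ is the symmetric involution $q\mapsto\bar\nu_jqa_j$. The eigenvalues of $A_1A_2$ are $e^{\mathrm i(\pm\alpha\pm\beta)}$, where $\alpha=\angle(\nu_1,\nu_2)$ and $\beta=\angle(a_1,a_2)$. They are distinct for a generic layout of type $(1,1,1)$. In suitable complex coordinates, the equations become

$$\textstyle\sum_k x_k^2=\sum_k\mu_kx_k^2=0,$$

with distinct $\mu_k$. They define a smooth irreducible curve in $\mathbb P^3$, and the only quadrics containing it are combinations of these two.

Up to signs and a common factor, the Plücker coordinates of its tangent line are $(\mu_k-\mu_l)x_kx_l$, $k<l$. These six functions are therefore linearly independent on every arc. The components of the angular velocity $2\bar q\dot q$ are three independent linear combinations of the Plücker coordinates. Its rank is thus 3.

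*Part 3.* We must show that $\Sigma\ne\emptyset$. Tangent vectors to $\mathbf{SO}(3)$ are multiples of matrices $v^\times M$. By (2), so are differences of rotations. If $\Sigma=\emptyset$, then $h$ embeds $\mathbf{SO}(3)$ in $\mathbb R^m$. By Hantzsche's theorem [13], the torsion of the first homology group of a closed 3-manifold smoothly embedded in $\mathbb R^4$ has the form $G\oplus G$. Since $H_1(\mathbf{SO}(3))=\mathbb Z/2$, we get $m\ge5$. This case also follows from [7].

Now consider type $(2,2,1)$, with unit vectors $\ell_i\in\ker\Lambda_i^\top$ for $i=1,2$, and $\Lambda_3=a$. By compactness, the condition $\Sigma\neq\emptyset$ is closed in the layout. We may therefore assume that $b_1,b_2,b_3$ are independent and that $\ell_1,\ell_2$ are non-collinear.

Let $f_i$ be unit vectors with $f_i\perp b_j$ for $j\ne i$. Then $\ker h$ contains $f_1\ell_1^\top$, $f_2\ell_2^\top$, and $f_3w^\top$ for every $w\perp a$. Choose a unit vector $\ell_3\perp a$ in the plane $\Pi$ spanned by $\ell_1,\ell_2$. Choose signs so that $\kappa:=f_2\cdot f_3\in[0,1)$ and $\cos\psi:=\ell_2\cdot\ell_3\ge0$.

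Suppose $\cos\psi\ge\kappa$. Then some unit $w\perp a$ has $w\cdot\ell_2=\kappa$. The matrix $f_2\ell_2^\top-f_3w^\top$ sends the orthogonal vectors $\ell_2\pm w$ to the orthogonal vectors $(1\pm\kappa)(f_2\mp f_3)$. It multiplies both lengths by $\sqrt{1-\kappa^2}$, so it is essential.

Suppose $\cos\psi<\kappa$. Identify $\Pi$ with $\mathbb C$ so that $\ell_j=e^{\mathrm i\psi_j}$, with $\psi_2=0$ and $\psi_3=\psi$. For $\rho\in\mathbb S^2$, put $Z=\sum_j\rho_je^{\mathrm i\psi_j}f_j\neq0$. Its real and imaginary parts are the images of an orthonormal basis of $\Pi$ under $\sum_j\rho_jf_j\ell_j^\top$. This matrix is therefore essential if $Z^\top Z=0$. On the equator $\rho=(0,\cos\theta,\sin\theta)$,

$$e^{-\mathrm i\psi}Z^\top Z=\cos\psi+\kappa\sin2\theta-\mathrm i\sin\psi\cos2\theta .$$

This loop winds twice around the origin, so $Z^\top Z$ vanishes somewhere on the sphere. ∎

### B. Proof of Lemma 2

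Lift the attitudes to unit quaternions, so that $\dot q=\frac12q\Omega$. For $\epsilon=0$, put $\xi=q$ and $\eta=zq$. For $\epsilon=1$, put $\xi=q'+q$ and $\eta=q'-q$. In both cases,

$$\dot\xi=\tfrac12\xi\omega+\epsilon\,\eta c,\qquad \dot\eta=\tfrac12\eta\omega+\xi c,\qquad \xi\cdot\eta=0. \tag{7}$$

Let $B$ be the matrix of $a\mapsto\eta a\bar\xi+\xi a\bar\eta$. It equals $2z^\times R$ if $\epsilon=0$, and $2(R'-R)$ if $\epsilon=1$. Hence $h(B)=0$.

Call a time exceptional if $\xi\eta=0$. If $c=0$, then $|\xi|$ and $|\eta|$ are nonzero constants. Suppose $c\ne0$. The quaternions $\xi,\eta$ never vanish together. At a zero of $\eta$, we have $\dot\eta=\xi c\neq0$. A zero of $\xi$ requires $\epsilon=1$, and then $\dot\xi=\eta c\ne0$. So there are finitely many exceptional times.

At other times, let $M$ be the rotation defined by $\xi$, and let $z=\eta\xi^{-1}$. This quaternion is pure because $\xi\cdot\eta=0$. We have $B=2|\xi|^2z^\times M$, so $(M,v)\in\Sigma$. By (7),

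$$\dot z=(\dot\eta-z\dot\xi)\xi^{-1}=(1-\epsilon z^2)\,\xi c\xi^{-1}=(1+\epsilon|z|^2)Mc .$$

The angular velocity of $M$ is $2\operatorname{Im}(\xi^{-1}\dot\xi)=\omega+2\epsilon(M^\top z)\times c$. ∎

### C. Proof of Proposition 1

*Step 1: the blind set of (4).* The matrices in $\ker h$ are $E=[X\ \ D]$, with $D\in\mathbb R^3$ and

$$X=\begin{bmatrix}0&-x_1\\2x_2&0\\-2x_3&x_3\end{bmatrix},\qquad \mathbf 1^\top D=0 .$$

Put $\alpha=x_1-x_3$, $\beta=x_2-x_3$ and $w=(x_2x_3,\,x_1x_3,\,x_1x_2)$. Then $w^\top X=0$, and $X$ has rank two when $w\ne0$.

Let $E=v^\times M$. If $w\ne0$, then $v$ is collinear with $w$. Also $XX^\top\mathbf 1=EE^\top\mathbf 1=\mathbf 1-(v\cdot\mathbf 1)v$. Hence the determinant $F:=\det[w,\ \mathbf 1,\ XX^\top\mathbf 1]$ vanishes on $\Sigma$. Expanding gives

$$F=(\alpha^2+6\alpha\beta-4\beta^2)\,x_3^2+2\alpha\beta(4\beta-\alpha)\,x_3+\alpha\beta(4\beta^2-\alpha^2). \tag{8}$$

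As a polynomial in $x_3$, this is primitive and satisfies Eisenstein's criterion at the prime $\alpha$. So $F$ is irreducible over $\mathbb C$.

The map from $\Sigma$ to the projective point $[x_1:x_2:x_3]$ has finite fibres. Indeed, the largest singular value of $X$ is 1, so this point determines $X$ up to sign. If $w\ne0$, it also determines $\pm v$ and $DD^\top=I_3-vv^\top-XX^\top$. If $w=0$, then $XX^\top=e_je_j^\top$ for some $j$, and $D$ is a unit vector orthogonal to $e_j$ and $\mathbf 1$.

Thus, apart from finitely many points, $\Sigma$ is an analytic curve on which $x_1x_2x_3\ne0$ and $(\alpha,\beta)\ne0$.

*Step 2: this curve is twisted.* Suppose $c^\top n\equiv0$ on an arc, with $c\ne0$. Since $n=-E^\top v'$, this says $v'^\top Ec=0$. Because $v^\top E=0$, the relation survives any rescaling of $v$ and $E$. Rescale so that

$$x_3=1,\qquad x_1=1+\alpha,\qquad x_2=1+\beta,\qquad v=(1/x_1,\ 1/x_2,\ 1).$$

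The relation becomes $c_2\alpha'/x_1-2c_1\beta'/x_2=-c_3\,v'^\top D$.

We have $EE^\top=\sigma^2(I_3-vv^\top/|v|^2)$ for some $\sigma$, and $\mathbf 1^\top EE^\top\mathbf 1=\alpha^2+4\beta^2$. Hence $DD^\top$ equals the rational function

$$P(\alpha,\beta):=\frac{\alpha^2+4\beta^2}{|v\times\mathbf 1|^2}\,\big(|v|^2I_3-vv^\top\big)-XX^\top .$$

Since $|v\times\mathbf 1|^2\ge\alpha^2/x_1^2+\beta^2/x_2^2$, the matrix $P$ is bounded for real $(\alpha,\beta)\ne0$ near the origin. On the arc,

$$\Big(\frac{c_2\alpha'}{x_1}-\frac{2c_1\beta'}{x_2}\Big)^2=c_3^2\,v'^\top Pv',\qquad P(v-\mathbf 1)=0. \tag{9}$$

The first identity is homogeneous in $(\alpha',\beta')$, so this vector can be replaced by $(\partial_\beta F,-\partial_\alpha F)$. Both identities are then rational in $(\alpha,\beta)$ and hold at infinitely many points of the irreducible curve $F=0$. They hold wherever they are defined on that curve.

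By (8), the origin is a node with two real branches, tangent to $\alpha=(-3\pm\sqrt{13})\beta$. On either branch, take a regular parameter $\tau$ vanishing at the node. Then $v-\mathbf 1=\tau v'+O(\tau^2)$, so the second identity in (9) gives $Pv'=O(\tau)$. Letting $\tau\to0$ in the first identity gives $c_2\alpha'(0)=2c_1\beta'(0)$. This holds for two independent tangents, so $c_1=c_2=0$.

It follows that $v'^\top D=0$ on the original arc. Moreover $D\ne0$. Otherwise $X^\top X$ would be a multiple of $I_2$, whereas its off-diagonal entry is $-2$. Thus $v$, $v'$ and $\mathbf 1$ are coplanar. Their third components are $1$, $0$ and $1$, so $v'$ is collinear with $v-\mathbf 1$. The ratio $\alpha/x_1:\beta/x_2$ is therefore constant. The arc then lies on a curve of degree at most two, contradicting the irreducibility of $F$.

*Step 3: a regular point.* Let $D_0=(0,1,-1)/\sqrt2$ and $v_0=(0,1,1)/\sqrt2$. The essential matrix $E_0=e_1e_2^\top+D_0e_3^\top$ lies in $\ker h$. Rotating it on the left and right gives the tangent vectors $e_1e_1^\top$, $v_0e_2^\top$, $D_0e_1^\top$ and $v_0e_3^\top$. Their images under $h$ are nonzero multiples of

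$$(1,0,0,0),\quad(0,1,2,0),\quad(0,0,1,0),\quad(0,0,0,1).$$

So the four equations of $\Sigma$ have independent differentials at the points corresponding to $E_0$.

*Step 4: generic type $(1,1,1,1)$.* Let $N=\mathbf{SO}(3)\times\mathbb S^2$, with its standard volume form. For a layout $(a_i,b_i)_{i=1}^4\in\mathbb R^{24}$, put $\varphi_i=b_i^\top v^\times Ma_i$. Define a vector field $Y$ on $N$ and a function $\mathcal W$ by

$$\iota_Y\mathrm{vol}=d\varphi_1\wedge\dots\wedge d\varphi_4,\qquad n=M^\top(v\times Yv),\qquad \mathcal W=\det[n,\ Yn,\ Y^2n].$$

The function $\mathcal W$ is polynomial in the layout and in $(M,v)$. Near a point of $\Sigma$ where $\mathcal W\ne0$, the set $\Sigma$ is a regular integral curve of $Y$, and no relation $c^\top n\equiv0$ can hold. It suffices to show that $\mathcal W$ generically has finitely many zeros on $\Sigma$.

For layout (4), Steps 2 and 3 give an integral curve of $Y$ in $\Sigma$ along which the components of $n$ are linearly independent analytic functions. Their Wronskian $\mathcal W$ is not identically zero.

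Rotations of the inertial and body frames act transitively on $N$. When they also act on the layout, they preserve $\varphi_i$ and $\mathcal W$. Hence, for every fixed $(M,v)$, the polynomial $\mathcal W$ does not vanish identically on the set $Q^4$ of layouts whose blind set contains $(M,v)$. Here

$$Q=\{(a,b):b^\top v^\times Ma=0\}.$$

For $(M,v)=(I_3,e_3)$, the five-dimensional set $Q$ is the image of the polynomial map $a=(s\theta,s')$, $b=(t\theta,t')$, with $\theta\in\mathbb R^2$. So $Q^4$ is irreducible of dimension 20, and the zeros of $\mathcal W$ in it have dimension at most 19.

The set of layouts and points of $N$ satisfying $\varphi_1=\dots=\varphi_4=\mathcal W=0$ therefore has dimension at most $19+5=24$. Its projection to $\mathbb R^{24}$ has finite fibres outside a semialgebraic set of dimension at most 23, as required.

*Step 5: generic type $(2,2,1)$.* Fix $(M,v)$. The equations $b_i^\top v^\times M\Lambda_i=0$ hold in two ways. Either $b_i$ is collinear with $v$, which has codimension 2, or $\Lambda_i$ satisfies $n_i\le2$ independent linear conditions. The total codimension is $5=\dim N$. So $\Sigma$ is generically finite, and hence twisted. ∎

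### D. Proof of Proposition 2

*Part 1.* The layout measures the equivalent quantities

$$R_{11}+R_{22}=2(q_0^2-q_3^2),\quad R_{11}-R_{22}=2(q_1^2-q_2^2),\quad R_{12}+R_{21}=4q_1q_2.$$

Take an ambiguity, with $\xi,\eta,B$ as in Appendix B. By polarization, $h(B)=0$ and $\xi\cdot\eta=0$ give

$$\xi_0\eta_0=\xi_3\eta_3=0,\qquad(\xi_1+\mathrm i\xi_2)(\eta_1+\mathrm i\eta_2)=0. \tag{10}$$

Split the quaternions into $V_+=\operatorname{span}\{1,e_3\}$ and $V_-=\operatorname{span}\{e_1,e_2\}$, and denote components by subscripts $\pm$. Products of elements of these subspaces follow the rule of signs. Let $J=\{t:\omega_-(t)\ne0\}$. Let $T$ be the set of times at which both $\xi$ and $\eta$ lie in $V_+\cup V_-$.

We first show that $T$ has no accumulation point in $J$. Let $t$ be an accumulation point. Along a sequence of times converging to $t$, each of $\xi,\eta$ stays in a fixed one of the two subspaces. Its value and derivative at $t$ lie in that subspace too. The complementary components of (7) give

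$$\tfrac12\xi\omega_-+\epsilon\,\eta c_*=0,\qquad \tfrac12\eta\omega_-+\xi c_*=0,$$

where $c_*=c_-$ if the two subspaces agree, and $c_*=c_+$ otherwise. If $\xi(t)=0$, then $\eta(t)\ne0$, so $\omega_-(t)=0$. Otherwise $\rho=\xi^{-1}\eta$ is pure, and eliminating $c_*$ gives

$$\omega_-=\epsilon\rho^2\omega_-=-\epsilon|\rho|^2\omega_-.$$

Again $\omega_-(t)=0$.

Next take a non-exceptional time outside $T$. One of $\xi,\eta$ has nonzero components in both subspaces. By (10), the other stays in $\mathbb R$ or in $\mathbb Re_3$ nearby, so it defines a constant rotation.

If this quaternion is $\xi$, then $M$ is constant. By (5), $\omega=-2\epsilon(M^\top z)\times c$, and the derivative of $M^\top z$ is collinear with $c$. So $\omega$ is locally constant.

If it is $\eta$, let $\tilde M$ be its rotation and put $\tilde z=\xi\eta^{-1}$. The computation of Appendix B gives

$$\dot{\tilde z}=(\epsilon+|\tilde z|^2)\tilde Mc,\qquad \omega=-2(\tilde M^\top\tilde z)\times c,$$

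with the same conclusion.

Thus $\omega$ is locally constant on $J$ outside a locally finite set. By continuity, it is constant on each component of $J$. Each component is then open and closed in $I$. So either $\omega$ is constant on $I$, or $\omega$ is collinear with $e_3$ throughout. In both cases its rank is at most 1.

*Part 2.* Normalize $b_1,b_2$. For $(M,v)\in\Sigma$,

$$v\ne\pm b_i\quad\Longrightarrow\quad M\ell_i=\pm\frac{b_i\times v}{|b_i\times v|}. \tag{11}$$

We claim that $v$ is constant between the exceptional times of any ambiguity. Otherwise there is an interval on which $\dot v\ne0$ and $v\ne\pm b_1,\pm b_2$. By (11), $u$ is orthogonal to $\ell_1$ and $\ell_2$, so it is constant. Parametrize $v$ by arc length. By (6), $k:=M^\top v'$ is a constant unit vector orthogonal to $u$.

Again by (11),

$$M^\top b_i=\cos\theta_i\,u+\sin\theta_i\,g_i,\qquad g_i=u\times\ell_i,\qquad \sin\theta_i\ne0.$$

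Differentiating $b_i\cdot v=\cos\theta_i$ gives $\theta_i'=-g_i\cdot k$. These rates are constant. They are not both zero, since $g_1,g_2$ span $u^\perp$. With $\gamma=\ell_1\cdot\ell_2\in(-1,1)$,

$$2\,b_1\cdot b_2=(1+\gamma)\cos(\theta_1-\theta_2)+(1-\gamma)\cos(\theta_1+\theta_2).$$

If both rates were nonzero, the two cosines would have different frequencies, and the right side could not be constant. So one angle, say $\theta_1$, is constant while the other varies. Then

$$b_1\cdot b_2=\cos\theta_1\cos\theta_2+\gamma\sin\theta_1\sin\theta_2$$

forces $\cos\theta_1=\gamma=b_1\cdot b_2=0$. This case was excluded, which proves the claim.

On each interval between exceptional times, choose $i$ with $v\neq\pm b_i$. By (11), $M\ell_i$ is constant and $\ell_i\perp u$.

- If $c\ne0$, then (6) makes $u=\pm c/|c|$ constant. Hence $M$ is constant and $\omega=0$.
- If $c=0$, there are no exceptional times, and $\omega$ is the angular velocity of $M$. It is therefore collinear with $\ell_i$ throughout.

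This proves 2-sufficiency.

For the last assertion, let $\epsilon=0$ and let $M=R$ be non-constant. Then $c=0$, and $R\ell_1,R\ell_2$ cannot both be constant. By (11), $v=\pm b_j$ for some $j$, and $R\ell_i$ is collinear with $b_1\times b_2$ for $i\ne j$. Conversely, along such a motion $(z,c)=(b_j,0)$ solves (3). ∎

### E. Proof of Proposition 3

For type $(3,3)$, $h(E)=0$ gives $E^\top b_1=E^\top b_2=0$, so $E$ has rank at most one.

For the five-scalar layout, $\ker h$ consists of the matrices

$$E=\begin{bmatrix}-\beta&\alpha+\gamma&2\beta\\3\alpha&3\beta&3\gamma\\0&0&\tau\end{bmatrix}.$$

Suppose $E=v^\times M$. If $\tau=0$, the first two rows are unit vectors. Then

$$5\beta^2+(\alpha+\gamma)^2=9(\alpha^2+\beta^2+\gamma^2)=1,$$

which is impossible.

If $\tau\ne0$, then $Eu=0$ gives $u_3=0$. The first two columns are therefore dependent. By $E^\top E=I_3-uu^\top$, the first column is orthogonal to the third. These two facts give $\alpha^2+\beta^2+\alpha\gamma=0$ and $9\alpha\gamma=2\beta^2$, so $\alpha=\beta=0$. The last two columns must now be unit vectors. This gives $\gamma^2=9\gamma^2+\tau^2=1$, which is impossible. ∎

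### F. Proof of Corollary 1

By the Arzelà–Ascoli theorem, the pairs $(R(t),\Omega(t+\cdot))$ have compact closure in $\mathbf{SO}(3)\times C([0,\delta])$. The eigenvalue bound passes to this closure, so every angular velocity in it has rank at least $r$. By (L), the Gramian is positive definite there. It is continuous, so it has a uniform positive lower bound. Proposition 1 of [3] states that uniform observability of $(A^\star,C^\star)$ implies local exponential stability of the observer error. This proves part 1.

Suppose part 2 fails. Choose windows and pairs of distinct states for which the ratio of output distance to state distance tends to zero. Along a subsequence, the shifted gyro readings converge uniformly to a signal of affine rank at least $r$, and both states converge.

If the two limits differ, they have equal outputs, contradicting (G). If they agree, the normalized state differences converge along a further subsequence to a nonzero tangent vector. The derivative of the output with respect to the state is jointly continuous in the state and the gyro reading. This tangent vector therefore gives a nonzero solution of (3). The limiting angular velocity has rank at least $r$, contradicting (L). ∎
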